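# The Capacity Threshold for Resource Constrained Scheduling and Bin Packing with a Fixed Number of Resources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the scheduling of $n$ unit-length tasks with start times on $m$ processors with $s$ resources, where a task uses at most one unit of each resource. Let $1/\epsilon$ be an integer. Srivastav and Stangier showed that a schedule of length at most $\lceil(1+\epsilon)C_{opt}\rceil$ can be found in polynomial time if $m$ and the resource bounds are $\Omega(\epsilon^{-2}\log(C_{opt}s))$.

We prove that resource bounds of order $\epsilon^{-1}\log(s+1)$ suffice, for every $m$. Our algorithm is deterministic and runs in time $f(s,\epsilon)$ times a fixed polynomial, where $f$ is doubly exponential.

For fixed $s$ and $\epsilon$ we locate the passage from NP-hardness to polynomial time at resource bounds $(1+o(1))\epsilon^{-1}\ln s$. The error term vanishes as $s$ and $1/\epsilon$ both grow. If $s$ is part of the input, then for every small fixed $\epsilon$ the problem remains NP-hard for bounds $c\,\epsilon^{-2}\ln(ns)$, with an absolute constant $c>0$. Hence $f$ cannot be polynomial in $s$, unless $P=NP$.

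## 1 Introduction

### Problem Definition and Complexity

Write $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. An instance $I$ consists of

- tasks $j\in[n]$ of unit length with start times $r_j\in\mathbb N$,
- $m$ identical processors,
- resources $R_1,\dots,R_s$ with bounds $b_i\in\mathbb N$,
- rational requirements $R_i(j)\in[0,1]$.

A *schedule* assigns every task $j$ to a time slot $z\in\mathbb N$ with $z\ge r_j$. Its *length* is the last slot used. The *load* of a slot on $R_i$ is the sum of $R_i(j)$ over its tasks.

**Definition 1.1** *(Resource Constrained Scheduling) A schedule is feasible if every slot holds at most $m$ tasks and has load at most $b_i$ on each $R_i$. We seek a feasible schedule of minimum length $C_{opt}$.*

**Definition 1.2** *(Bin Packing) $BIN(l,s)$ is the special case with $m=n$, all $r_j=1$ and all $b_i=l$.*

Both problems contain classical bin packing and are strongly NP-hard [GaJo79]. Approximation becomes easier as the bounds grow. We ask how large they must be for an efficient algorithm to reach length $\lceil(1+\epsilon)C_{opt}\rceil$. Throughout, $1/\epsilon\in\mathbb N$.

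### Previous Work

Let $C$ be the optimal length when tasks may be split among slots. The main theorem of Srivastav and Stangier [SrSt95, Theorem 2.5] finds a schedule of length $\lceil(1+\epsilon)C\rceil$ in polynomial time if
$$b_i\ge \frac{3(1+\epsilon)}{\epsilon^2}\lceil\log(4Cs)\rceil\quad\text{for all } i \tag{1}$$
and $m$ satisfies a similar condition.

Later work improved the logarithm. Ahuja and Srivastav [AhSr02] made it depend on local parameters of the instance. The rounding theorem of Harris and Srinivasan [HaSr19] depends on column sums, which removes $C$ but keeps the factor $\epsilon^{-2}$. Recently Azar, Das and Sun [ADS26] treated arbitrary processing times under the condition $b_i\ge24\epsilon^{-2}\log(s/\epsilon)$.

Discrepancy methods give a linear dependence on $1/\epsilon$, at the price of a polynomial dependence on $s$. The argument of Beck and Fiala [BeFi81] works for bounds of order $s/\epsilon$. Bit-by-bit rounding with the Komlós algorithm of Guo, Fang and Lu [GFL26] lowers this to $\sqrt s/\epsilon$. Taken together, these methods need bounds of order
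$$\min\{\epsilon^{-2}\log s,\ \epsilon^{-1}\sqrt s\}.$$

For $BIN(1,s)$ with fixed $s$, the asymptotic ratio $\ln s+O(1)$ is attainable [BCS09, BEK16]. There is no asymptotic approximation scheme for $s\ge 2$ [Wo97, Ray24], and Sandeep [Sa21] proved a lower bound of $\Omega(\log s)$, both assuming $P\neq NP$. These hardness results allow items that are large compared with the bins.

### The Results

*(a) If all $b_i\ge 4.2\,\frac{1+\epsilon}{\epsilon}\ln(3s+3)$, then a feasible schedule of length at most $\lceil(1+\epsilon)C_{opt}\rceil$ can be found deterministically in time $f(s,\epsilon)|I|^{O(1)}$, with $f$ doubly exponential. As $s$ and $1/\epsilon$ both grow, $4.2$ may be replaced by $1+o(1)$.*

Compared with (1), this saves a factor $1/\epsilon$, the dependence on $C$ and the assumption on $m$. A randomized version tolerates any number of further resources with bounds $\Omega(\epsilon^{-2}\log(C_{opt}s))$, and these do not enter $f$. The guarantee refers to $C_{opt}$, and it is false with $C$ in its place (Remark 2.8).

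The bound in (a) is optimal, including its leading constant.

*(b) Let $0<\delta<1$, and let $s$ and $1/\epsilon$ be fixed and large enough in terms of $\delta$. Then reaching length $\lceil(1+\epsilon)C_{opt}\rceil$ is NP-hard on instances with all $b_i\ge(1-\delta)\epsilon^{-1}\ln s$.*

The running time in (a), unlike that in [SrSt95], is not polynomial in $s$. This is unavoidable unless $P=NP$.

*(c) There is a constant $c>0$ such that, for every small fixed $\epsilon$ and with $s$ part of the input, the same task is NP-hard on instances with all $b_i\ge c\,\epsilon^{-2}\ln(ns)$.*

We prove (a) in Section 2, and (b) and (c) in Section 3. Section 4 deduces the approximability of $BIN(l,s)$.

## 2 Schedules with Slack

We first show that a few extra slots create a little free room on every resource in every slot. This room then absorbs the errors of an approximation scheme.

Trading bins for slack is an idea of Bansal, Eliáš and Khan [BEK16]. Our scheme adapts those for vector scheduling [ChKh04, BOVZ16] to start times. The new ingredient is the sharp bound on the number of extra slots.

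Put $q=1/\epsilon$, $Q=q+1$, $d=s+1$, $\mu=\ln(3d)$ and $\eta=1/(100d)$. Define
$$\beta=\beta(s,\epsilon)=\Big(\sqrt{Q\mu}+\sqrt{Q+\mu}\Big)^2=Q\mu\Big(1+\sqrt{\tfrac1Q+\tfrac1\mu}\Big)^2. \tag{2}$$
Since $Q\ge2$ and $\mu\ge\ln 6$, we have $\beta\le4.2\,Q\mu$. Moreover $\beta=(1+o(1))\epsilon^{-1}\ln s$ as $s,q\to\infty$. Assume that all $b_i\ge\beta$, and fix an integer $B$ with
$$\beta\le B\le\min\{b_1,\dots,b_s,5Q\mu\}.$$

We make two normalizations.

*Equal bounds.* If $m\le B$, no resource constraint can be violated by $m$ tasks, and filling the slots greedily is optimal. Otherwise regard the processors as resource $R_d$, with requirements $1$ and bound $b_d=m$. Multiply the requirements of each $R_i$ by $B/b_i\le1$. Now task $j$ is a vector $v_j\in[0,1]^d$, and all bounds equal $B$.

*Short horizon.* Suppose that $z_0=\max_j r_j-n>0$. At most $n$ slots of an optimal schedule are nonempty. So the nonempty slots up to $z_0$ can be moved to empty slots among $z_0+1,\dots,z_0+n$ without increasing the length. We may therefore delete the first $z_0$ slots, which only strengthens the guarantee. From now on $r_j\le n$ and $C_{opt}\le2n$.

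**Theorem 2.1** *(Slack Theorem) If $B\ge\beta$, there is a schedule of length at most $C_{opt}+\lceil C_{opt}/Q\rceil$ in which all loads are at most $B-\eta$.*

The proof uses two forms of the Chernoff bound.

**Proposition 2.2** *Let $X$ be a sum of independent random variables with values in $[0,1]$.*

*(i) $\mathbb P[X\le x]\le\exp(\lambda x-(1-e^{-\lambda})\mathbb EX)$ for all $\lambda>0$.*

*(ii) $\mathbb P[X\ge x]\le\exp(-(\sqrt x-\sqrt a)^2)$ if $a>0$ and $\mathbb EX\le a\le x$.*

Both follow from Markov's inequality and the bound $\mathbb Ee^{\lambda X}\le\exp((e^\lambda-1)\mathbb EX)$, valid for real $\lambda$. For (ii), take $e^\lambda=\sqrt{x/a}$ and use $\lambda\ge1-e^{-\lambda}$.

**Proof of Theorem 2.1:** Divide the slots of an optimal schedule into $\lceil C_{opt}/Q\rceil$ batches of at most $Q$ slots. Give each batch one new slot after time $C_{opt}$. All start times permit the use of these slots.

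Fix a batch. Mark its tasks independently with probability $p=\mu/B$, and move the marked tasks to the new slot. Call a slot *good* if afterwards all its loads are at most $B-\eta$.

Consider an old slot and a resource on which its load exceeded $B-\eta$. The marked part $X$ of this load has $\mathbb EX\ge\mu-\eta$. Put $\lambda=\ln(10\mu)$, so that $\lambda+1\le10\mu\le10d$. Proposition 2.2(i) gives
$$\mathbb P[X\le\eta]\le\exp\big(-\mu+\tfrac1{10}+(\lambda+1)\eta\big)\le\frac{e^{1/5}}{3d}.$$
Thus an old slot fails to be good with probability at most $e^{1/5}/3<0.41$. By independence, all old slots of the batch are good with probability at least $2^{-Q}$.

Every load of the new slot has expectation at most $Q\mu$. By (2),
$$\sqrt{B-\eta}-\sqrt{Q\mu}\ \ge\ \sqrt{Q+\mu}-\eta/\sqrt\beta\ >0,$$
and the square of the middle expression is at least $Q+\mu-2\eta$. By Proposition 2.2(ii), the new slot fails to be good with probability at most
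$$d\,e^{-Q-\mu+2\eta}<\tfrac12e^{-Q}<2^{-Q}.$$
So some marking makes all the old slots of the batch and its new slot good. Choose such a marking for every batch. □

### Finding the Schedule

Very small tasks will be handled by the following form of the Beck–Fiala argument [BeFi81].

**Lemma 2.3** *A fractional assignment of vectors from $[0,\gamma]^d$ to slots can be rounded in polynomial time to an integral assignment within its support, so that no load grows by more than $4d\gamma$.*

**Proof:** Call a variable *floating* if it lies in $(0,1)$, and keep the other variables fixed. Call a slot *active* if it has more than $4d$ floating variables.

Suppose there are $F>0$ floating variables. They belong to at most $F/2$ tasks, and at most $F/(4d)$ slots are active. So at most $3F/4$ equations express that every task stays fully assigned and every active slot keeps its original loads. Pass to a vertex of the polytope given by these equations and the bounds $0$ and $1$. It has fewer floating variables, and we repeat.

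A load changes only after its slot has become inactive, and then by at most $4d\gamma$ in total. □

Let $D\in[2n]$ be a guess for $C_{opt}$. Put
$$N=D+\lceil D/q\rceil=\lceil(1+\epsilon)D\rceil,\qquad w=1+\lceil D/q\rceil-\lceil D/Q\rceil>\frac D{qQ}.$$
Cut $[N]$ into *windows* $W_1,W_2,\dots$ of $w$ consecutive slots, the last possibly shorter. Since $N\le2D$, there are at most $2qQ$ windows. A window is *admissible* for task $j$ if its first slot is at least $r_j$.

Let $\gamma=\eta/(8d)$. A task is *small* if $\|v_j\|_\infty\le\gamma$, and *large* otherwise. A feasible slot holds at most $H=dB/\gamma$ large tasks. The *type* of a large task is its vector with every coordinate rounded up to a multiple of $\eta/(2H)$.

A *configuration* $\kappa$ is a multiset of at most $H$ types whose sum $v(\kappa)$ is at most $(B-\eta/2)\mathbf 1$. Let $\kappa_\tau$ be the multiplicity of type $\tau$ in $\kappa$. The number of configurations is $2^{\mathrm{poly}(s,q)}$.

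The following program has integer variables $y_{t\kappa}\ge0$. It has real variables $x_{jt\kappa}\ge0$ for the windows $W_t$ admissible for $j$.

**Mixed Integer Program MIP($D$)**
$$\begin{aligned}
\textstyle\sum_\kappa y_{t\kappa}&=|W_t| &&\forall\, t\\
\textstyle\sum_{t,\kappa}x_{jt\kappa}&=1 &&\forall\, j\\
x_{jt\kappa}&\le y_{t\kappa} &&\forall\, j,t,\kappa\\
\textstyle\sum_{j\text{ of type }\tau}x_{jt\kappa}&\le\kappa_\tau\, y_{t\kappa} &&\forall\,\tau,t,\kappa\\
\textstyle\sum_{j\text{ small}}x_{jt\kappa}v_j&\le y_{t\kappa}\big((B-\eta/2)\mathbf 1-v(\kappa)\big) &&\forall\, t,\kappa.
\end{aligned}$$

**Lemma 2.4** *MIP($C_{opt}$) has a solution. Any solution of MIP($D$) can be turned into a feasible schedule of length at most $N$, in time polynomial in the size of the program and the solution.*

**Proof:** For $D=C_{opt}$, delay the schedule of Theorem 2.1 by $w-1$ slots. Its length is then at most $N$, and every task lies in an admissible window. Replacing large tasks by their types raises each load by at most $\eta/2$. Let $y_{t\kappa}$ count the slots of $W_t$ with configuration $\kappa$, and let $x_{jt\kappa}$ indicate that $j$ lies in such a slot. This is a solution.

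Conversely, take a solution. Give configuration $\kappa$ to $y_{t\kappa}$ slots of $W_t$, and spread each $x_{jt\kappa}$ evenly over these slots. A slot with configuration $\kappa$ receives fractionally at most $\kappa_\tau$ tasks of type $\tau$. By integrality of bipartite flows, the large tasks can be assigned integrally, within the support, subject to the same limits.

Round the small tasks by Lemma 2.3. Only admissible windows are used, and every load is at most $B-\eta/2+4d\gamma=B$. □

**Algorithm** *SLACK-SCHEDULE*

(a) Normalize the instance.

(b) Find the least $D\in[2n]$ for which MIP($D$) has a solution.

(c) Convert this solution into a schedule by Lemma 2.4.

**Theorem 2.5** *Let $1/\epsilon\in\mathbb N$ and $b_i\ge\beta(s,\epsilon)$ for all $i$. For arbitrary $m$ and arbitrary start times,* SLACK-SCHEDULE *finds a feasible schedule of length at most $\lceil(1+\epsilon)C_{opt}\rceil$. It is deterministic and runs in time $f(s,\epsilon)|I|^{O(1)}$, where $f(s,\epsilon)=2^{2^{\mathrm{poly}(s,1/\epsilon)}}$.*

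**Proof:** By Lemma 2.4 the algorithm finds some $D\le C_{opt}$ and returns a feasible schedule of length at most $\lceil(1+\epsilon)D\rceil$. Lenstra's algorithm [Le83, Section 5] solves a mixed program with $k$ integer variables in time $2^{\mathrm{poly}(k)}$ times a polynomial in its size. Here $k=2^{\mathrm{poly}(s,q)}$. □

For an additive error of one, [SrSt95, Corollary 2.7] needs bounds that grow quadratically with the length of the schedule. With fixed parameters, linear growth is enough.

**Corollary 2.6** *Fix $s,q\in\mathbb N$. If $C_{opt}\le q$ and all $b_i\ge4.2(q+1)\ln(3s+3)$, then a feasible schedule of length at most $C_{opt}+1$ can be found in polynomial time.* □

Only the resources with small bounds need to enter the factor $f$.

**Theorem 2.7** *There is an absolute constant $K_0$ with the following property. Let $1\le s_0\le s$. Suppose that $b_i\ge\beta(s_0,\epsilon)$ for $i\le s_0$ and $b_i\ge K_0\epsilon^{-2}\ln(4C_{opt}s)$ for $i>s_0$. Then a randomized algorithm finds, with probability at least $1/2$, a feasible schedule of length at most $\lceil(1+\epsilon)C_{opt}\rceil$ in time $f(s_0,\epsilon)|I|^{O(1)}$.*

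We use two known randomized polynomial-time roundings of a fractional assignment $x$ to an integral one $X$. They satisfy, with an absolute constant $c_1>0$,
$$\mathbb P[a\cdot X\ge a\cdot x+u]\le\exp\big(-c_1u^2/(a\cdot x+u)\big) \tag{3}$$
for $u>0$ and the following vectors $a$ with entries in $[0,1]$.

- Dependent rounding on a bipartite graph [GKPS06] preserves expectations, rounds every fractional degree to an adjacent integer, and makes the edges at each vertex negatively correlated. Apply it independently to each type. Then (3) holds whenever $a$ is supported on one slot.
- Suppose an iterated rounding procedure imposes at most $3F/4$ equations whenever $F$ variables are floating. By [Ba19, Theorem 1.2], its moves can be chosen subject to these equations so that (3) holds for all $a$. This applies to Lemma 2.3.

**Proof of Theorem 2.7:** Define all parameters with $s_0$ in place of $s$. For large $K_0$ we have $B\le b_i$ for all $i$, so the case $m\le B$ is again trivial. Treat the processors and the first $s_0$ resources as before. Call the other resources *wide*, and put $\zeta=1/(20Q)\le p/4$.

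In the proof of Theorem 2.1, require in addition that a good slot has load at most $(1-\zeta)b_i$ on every wide $R_i$.

In an old slot only loads of at least $b_i/2$ matter. The marked part of such a load has expectation at least $2\zeta b_i$. By Proposition 2.2(i) with $\lambda=1$, it is below $\zeta b_i$ with probability at most $e^{-\zeta b_i/4}$.

In the new slot the expected load is at most $Qpb_i\le(1+Q^{-1/2})^{-2}b_i$. Since
$$\sqrt{1-\zeta}-(1+Q^{-1/2})^{-1}\ge\frac1{3\sqrt Q},$$
this load exceeds $(1-\zeta)b_i$ with probability at most $e^{-b_i/(9Q)}$.

For large $K_0$, these two probabilities, summed over the wide resources, are at most $0.09$ and $\frac12e^{-Q}$ respectively. So the proof of Theorem 2.1 goes through, and MIP($C_{opt}$) stays solvable after adding
$$\textstyle\sum_jx_{jt\kappa}R_i(j)\le(1-\zeta)b_i\,y_{t\kappa}\qquad\text{for all }t,\kappa\text{ and all wide }R_i.$$

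In Lemma 2.4, round the large tasks by the first method above and the small tasks by the second. The constraints that are not wide hold with certainty. By (3), the large or the small part of a wide load exceeds its fractional value by $\zeta b_i/2$ with probability $e^{-\Omega(\zeta^2b_i)}$. There are at most $4C_{opt}s$ such events, so for large $K_0$ their total probability is at most $1/2$. □

**Remark 2.8** Theorem 2.5 fails with the fractional optimum in place of $C_{opt}$, as a variant of the usual Hadamard example shows.

Let $M=2^h\ge4$, let $a$ be odd, let $C$ be even, and put $b=aM/4$. Place $aC/2$ tasks at every point of $\mathbb F_2^h$, all with start time $1$. Each of the $s=2M-2$ affine hyperplanes is a resource with bound $b$, and the tasks on it need one unit. The fractional optimum is $C$.

Let a feasible slot hold $a/2-y_u$ tasks from point $u$. Then $|y_u|\ge1/2$, and $y$ has nonnegative sum on every affine hyperplane. Thus its unnormalized Fourier coefficients satisfy $|\hat y(\chi)|\le\hat y(0)$. Parseval's identity gives $M\hat y(0)^2\ge M^2/4$. So the slot holds at most $2b-\sqrt M/2$ of the $2bC$ tasks, and
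$$C_{opt}\ge\big(1+\sqrt M/(4b)\big)\,C.$$
For such $s$ and $\epsilon\to0$, a guarantee relative to $C$ therefore needs bounds $\Omega(\sqrt s/\epsilon)$.

## 3 Non-Approximability

All instances in this section are instances of $BIN(b,s)$. For a vector $y$ and an index set $S$ we write $y(S)=\sum_{i\in S}y_i$.

**Theorem 3.1** *For every $0<\delta<1$ there is a $K$ such that the following holds for all fixed integers $s\ge K$ and $b\ge K\ln s$. Given an instance of $BIN(b,s)$ and an integer $N$, it is NP-hard to distinguish*
$$C_{opt}\le N\qquad\text{from}\qquad C_{opt}\ge\Big(1+(1-\delta)\frac{\ln s}b\Big)N.$$
*This remains true when $N$ is required to exceed any given constant.*

In the reduction, a resource can be filled completely only by tasks that encode disjoint sets of a set packing instance. The resources overlap in such a way that a slot encoding few sets loses about a fraction $\ln s/b$ of its tasks.

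We need two lemmas. The first is a standard gap for set packing (compare [HSS06]), which we derive with a partition gadget of the kind used by Feige [Fe98].

**Lemma 3.2** *For every $\theta>0$ there are $g_0,\Delta\in\mathbb N$ for which the following is NP-hard. Given a list of $\Delta\nu$ sets of size $g_0$ in a ground set of size $g_0\nu$, distinguish between*

*(yes) some $\nu$ of the sets partition the ground set, and*

*(no) every collection of pairwise disjoint sets has at most $\theta\nu$ members.*

**Proof:** The PCP theorem and parallel repetition give the following [ALMSS98, Raz98, Fe98]. There are alphabets $\Sigma,\Sigma'$ and degrees $D,D'$ depending only on $\theta$. An instance is a bipartite graph on $V\cup W$, with degree $D$ on $V$ and $D'$ on $W$, together with maps $\pi_{vw}:\Sigma\to\Sigma'$ on its edges. A labeling $\lambda$ satisfies $vw$ if $\pi_{vw}(\lambda(v))=\lambda(w)$. It is NP-hard to distinguish whether all edges, or at most a fraction $\theta$ of them, can be satisfied.

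Take as ground set all pairs $(w,\varphi)$, where $w\in W$ and $\varphi$ maps $\Sigma'$ to the neighbors of $w$. For $v\in V$ and $\sigma\in\Sigma$ put
$$A_{v\sigma}=\{(w,\varphi): vw\text{ is an edge and }\varphi(\pi_{vw}(\sigma))=v\}.$$
The sizes are as claimed, with $\nu=|V|$, $\Delta=|\Sigma|$ and $g_0=D\,(D')^{|\Sigma'|-1}$.

If $\lambda$ satisfies all edges, then $(w,\varphi)\in A_{v\lambda(v)}$ exactly when $v=\varphi(\lambda(w))$. So these sets form a partition.

Two sets with the same $v$ intersect. So do $A_{v\sigma}$ and $A_{v'\sigma'}$ if $\pi_{vw}(\sigma)\ne\pi_{v'w}(\sigma')$ at a common neighbor $w$. Hence $\nu'$ disjoint sets label $\nu'$ vertices of $V$, and this extends to a labeling satisfying all $D\nu'$ edges at these vertices. In the negative case $\nu'\le\theta\nu$. □

The second lemma is the source of the sharp constant. Its proof combines Katona's circle method [Ka72] with an $\varepsilon$-net argument [HaWe87].

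**Lemma 3.3** *Let $a\ge3$ and $k\ge1$ be integers, and let $M=ak$. There is a family $\mathcal F$ of at most $\lceil M^3e^{k/(a-2)}\rceil$ subsets of $[M]$, each of size $k$, with the following property. If $y\in\mathbb R^M$ and $y(S)\ge0$ for all $S\in\mathcal F$, then $y([M]\setminus T)\ge0$ for every $k$-set $T\subseteq[M]$.*

**Proof:** Call $y$ *bad* if $y([M]\setminus T)<0$ for some $k$-set $T$. Given such $y$ and $T$, arrange $[M]\setminus T$ on a circle in random order. The $M-k$ arcs of length $k$ have negative total weight, so at least one of them is negative. Each arc is a uniformly random $k$-subset of $[M]\setminus T$. Thus at least a fraction $1/M$ of these subsets is negative.

A uniformly random $k$-set $S\subseteq[M]$ therefore satisfies
$$\mathbb P[y(S)<0]\ \ge\ \frac1M\prod_{i=0}^{k-1}\Big(1-\frac k{M-i}\Big)\ \ge\ \frac1M\Big(1-\frac1{a-1}\Big)^k\ \ge\ \frac{e^{-k/(a-2)}}M.$$
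Draw the stated number of sets independently. For a fixed bad $y$, none of them is negative with probability at most $e^{-M^2}$.

This event depends only on the family $\{S:y(S)<0\}$. There are at most $2^{M^2}$ such families, since there are at most $2^{M^2}$ linear threshold functions on $\{0,1\}^M$ [Mu71]. So some outcome contains a negative set for every bad $y$. □

**Proof of Theorem 3.1:** *Parameters.* Let $a=\lceil9/\delta\rceil$ and $\theta=1/(2a)$, and take $g_0,\Delta$ from Lemma 3.2. Put
$$k=\lfloor(a-3)\ln s\rfloor,\qquad M=ak.$$
For large $K$, the family of Lemma 3.3 satisfies
$$|\mathcal F|\le\lceil M^3s^{1-1/(a-2)}\rceil\le s/2.$$
It is a fixed finite object. Since $b/k\ge K/a$, we may also assume $b/k\ge\max\{ag_0,\ a^2\Delta+1\}$.

Let $g$ be the least integer with $g>b/k$ and $g\equiv1\pmod{g_0}$, and put $\rho=k/(Mg)=1/(ag)$. Then $g\le(1+1/a)b/k$, and we obtain
$$kg\ge b+1,\qquad g-1\ge a^2\Delta,\qquad \rho\ge\frac k{(a+1)b}\ge\Big(1-\frac5a\Big)\frac{\ln s}b. \tag{4}$$

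*Tasks.* Take an instance from Lemma 3.2. Passing to a union of disjoint copies, we may assume that $\nu$ exceeds $a^2g$ and any other given constant. Replace each element by $(g-1)/g_0$ clones, so that all sets have size $g-1$.

Now form $M$ disjoint copies of this instance, called *groups*. Introduce one task for each element and one for each set in each group. Thus $n=M(g-1+\Delta)\nu$.

Number the elements of all groups consecutively by $u=1,2,\dots$, and let $\Lambda=\Delta\nu+1$. As in the classical reductions to partition problems [GaJo79], define weights
$$\omega(u)=\Lambda^u\ \text{ for an element }u,\qquad \omega(A)=-\sum_{u\in A}\Lambda^u\ \text{ for a set }A.$$

For a collection $X$ of tasks, $\omega(X)=\sum_uc_u\Lambda^u$, where $c_u$ is the indicator of $u\in X$ minus the number of sets in $X$ containing $u$. Since $|c_u|<\Lambda$, the sum vanishes only if all $c_u$ vanish. Hence $\omega(X)=0$ if and only if the sets in $X$ partition the elements in $X$.

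In that case the part of $X$ in each group also has weight zero. A collection of exactly $g$ tasks with weight zero consists of one set and its elements. We call it a *block*.

*Resources.* Let $\xi=1/\big(b(1+\sum_j|\omega(j)|)\big)$, so that $|\xi\omega(X)|<1/b$ for all $X$. For each $S\in\mathcal F$ introduce two resources with bound $b$ and requirements
$$R_S^\pm(j)=\begin{cases}\dfrac b{kg}\big(1\pm\xi\omega(j)\big)&\text{if the group of }j\text{ belongs to }S,\\[4pt] 0&\text{otherwise.}\end{cases}$$
Such opposite pairs of coordinates also appear in [Wo97]. By (4) the requirements lie in $[0,1]$, and they have polynomial encoding length. Add unused resources until there are exactly $s$.

Let $X_i$ be the part of $X$ in group $i$, and let $X_S=\bigcup_{i\in S}X_i$. Then $X$ fits into one slot if and only if, for every $S\in\mathcal F$,
$$|X_S|\le kg-1\qquad\text{or}\qquad\big(|X_S|=kg\ \text{ and }\ \omega(X_S)=0\big). \tag{5}$$

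**Claim:** A feasible slot $X$ has at most $Mg$ tasks. If it has more than $Mg-k$, then at least $M-k$ of the $X_i$ are blocks.

To see this, put $e_i=g-|X_i|$. Let $y_i=e_i$ if $\omega(X_i)=0$, and $y_i=e_i-1/k$ otherwise. In the first case of (5) we have $e(S)\ge1$, so $y(S)\ge0$. In the second case $y(S)=e(S)=0$.

Let $T$ index the $k$ largest $e_i$. Lemma 3.3 yields
$$e([M]\setminus T)\ge y([M]\setminus T)\ge0.$$
So some $e_i$ outside $T$ is nonnegative. Then $e(T)\ge0$, and $|X|=Mg-e([M])\le Mg$.

If some $e_i$ outside $T$ is positive, then $e(T)\ge k$ and $|X|\le Mg-k$. Otherwise $y_i\le e_i\le0$ outside $T$. As these $y_i$ have nonnegative sum, $y_i=e_i=0$ for all $i\notin T$, and these $X_i$ are blocks. This proves the claim.

*The gap.* Put
$$C^*=\frac n{Mg}=\nu+\frac{(\Delta-1)\nu}g,\qquad N=\nu+\Big\lceil\frac{(\Delta-1)\nu}{g-1}\Big\rceil.$$
By (4) and $\nu\ge a^2g$,
$$N\le C^*+\frac{\Delta\nu}{g(g-1)}+1\le\Big(1+\frac{2\rho}a\Big)C^*. \tag{6}$$

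In the yes case, fill $\nu$ slots with one block from each group, so that all elements are used. Schedule the remaining $(\Delta-1)\nu$ tasks of each group with at most $g-1$ per group in a slot. By (5) this is feasible, so $C_{opt}\le N$.

In the no case, a group contains at most $\theta\nu$ disjoint blocks. By the claim, at most $M\theta\nu/(M-k)\le\nu/a$ slots hold more than $Mg-k$ tasks. Therefore
$$n\le C_{opt}(Mg-k)+k\nu/a.$$
Divide by $Mg$, and use $\nu\le C^*$, then (6) and $\rho\le1/2$:
$$C_{opt}\ \ge\ \frac{1-\rho/a}{1-\rho}\,C^*\ \ge\ \frac{1+(1-1/a)\rho}{1+2\rho/a}\,N\ \ge\ \Big(1+\Big(1-\frac4a\Big)\rho\Big)N.$$
By (4), $(1-4/a)\rho\ge(1-9/a)\ln s/b\ge(1-\delta)\ln s/b$. □

**Corollary 3.4** *(Threshold) For every $0<\delta<1$ there is a $K'$ such that, for fixed $s\ge K'$ and $1/\epsilon\ge K'$, finding a feasible schedule of length at most $\lceil(1+\epsilon)C_{opt}\rceil$ is*

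*(i) possible in polynomial time on instances with all $b_i\ge(1+\delta)\epsilon^{-1}\ln s$,*

*(ii) NP-hard on instances with all $b_i\ge(1-\delta)\epsilon^{-1}\ln s$.*

**Proof:** Part (i) follows from Theorem 2.5 and (2). For (ii), apply Theorem 3.1 with $\delta/2$ and $b=\lceil(1-\delta)\epsilon^{-1}\ln s\rceil$. For large $K'$ we have $K\ln s\le b<(1-\delta/2)\epsilon^{-1}\ln s$. The gap is then $1+\epsilon'$ with $\epsilon'>\epsilon$, and $\lceil(1+\epsilon)N\rceil<(1+\epsilon')N$ for large $N$. □

We now let $s$ grow with the input. The next reduction turns a constant fraction of violated constraints into a deviation of square-root size. This idea comes from the hardness of discrepancy minimization [CNN11].

**Theorem 3.5** *There are constants $c,\epsilon_0>0$ such that the following holds for every fixed $\epsilon\le\epsilon_0$ with $1/\epsilon\in\mathbb N$. If $s$ is part of the input, it is NP-hard to find a feasible schedule of length at most $\lceil(1+\epsilon)C_{opt}\rceil$, even when all requirements are $0$ or $1$ and all $b_i\ge c\,\epsilon^{-2}\ln(ns)$.*

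**Proof:** By [Pe94] there is an $\alpha>0$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $5\alpha$ of the edges monochromatic. We may assume that the graph is large and has no isolated vertices.

*Triples.* Take points $(u,i)$, where $u$ is a vertex or an edge and $i\in\mathbb Z_3$. For each edge $e=uv$, put five triples on a list $\mathcal H$:
$$\{u\}\times\mathbb Z_3,\qquad\{v\}\times\mathbb Z_3,\qquad\{u,v,e\}\times\{i\}\quad(i\in\mathbb Z_3).$$

Suppose $\chi$ is a proper coloring. Let $\chi(e)$ be the color missing at the ends of $e$, and give the point $(u,i)$ the color $i-\chi(u)$. Then every triple has all three colors.

In the negative case, every nonnegative integer vector $x$ on the points has $x(A)\ne1$ for at least a fraction $\alpha$ of the $A\in\mathcal H$. Indeed, color each vertex $u$ by some $i$ with $x(u,i)\ge1$, or arbitrarily if there is none. The five triples of a monochromatic edge cannot all have sum $1$.

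*The instance.* Let $q=1/\epsilon\ge20/\alpha$, and put
$$\ell=\lfloor(\alpha q/20)^2\rfloor,\qquad k=\lceil\log_2|\mathcal H|\rceil,\qquad b=k\ell.$$
Take $2b$ copies of the point set, indexed by $(+,i)$ and $(-,i)$ for $i\in\mathbb Z_b$. Place $q$ tasks at each point of each copy. Fix a bijection $i\mapsto(i',i'')$ from $\mathbb Z_b$ to $[k]\times[\ell]$.

There is one resource with bound $b$ for every choice of $A^+,A^-\in\mathcal H$, $h\in\mathbb Z_b$, $\phi\in\{\pm1\}^k$ and $\psi\in\{\pm1\}^\ell$. For each $i\in\mathbb Z_b$ this resource selects

- the triple $A^+$ in copy $(+,i)$, if $\phi_{i'}\psi_{i''}=1$,
- the triple $A^-$ in copy $(-,i+h)$, otherwise.

The $b$ selected triples are disjoint. Their tasks need one unit of the resource, and all other tasks need none.

We have $s=|\mathcal H|^2\,b\,2^{k+\ell}$ and $n\le4bq|\mathcal H|$, so the size is polynomial for fixed $\epsilon$. For large graphs $\ln(ns)\le5k$. Hence $b\ge c\,q^2\ln(ns)$ with $c=\alpha^2/4000$.

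If the graph is 3-colorable, a slot can take one task from every point of one color, in all copies. Thus $C_{opt}\le3q$.

*The negative case.* Fix a feasible slot. For given $A^\pm$ and $h$, let $x_i^+$ and $x_i^-$ count its tasks in the two candidate triples for $i$. Its load on the resource is
$$\frac12\sum_i(x_i^++x_i^-)+\frac12\sum_{i'}\phi_{i'}\sum_{i''}\psi_{i''}(x_i^+-x_i^-)\ \le\ b.$$
Maximize over $\phi$ and then average over $\psi$. Khintchine's inequality [Sz76] states that $\mathbb E|\psi\cdot z|\ge\|z\|_2/\sqrt2$, which is at least $\|z\|_1/\sqrt{2\ell}$ for $z\in\mathbb R^\ell$. We get
$$\frac12\sum_i(x_i^++x_i^-)+\frac1{3\sqrt\ell}\sum_i|x_i^+-x_i^-|\le b. \tag{7}$$

Now choose $A^+,A^-,h,i$ uniformly and independently. Then $X^+=x_i^+$ and $X^-=x_i^-$ are independent random variables. Put $\bar x=\frac12(\mathbb EX^++\mathbb EX^-)$ and $Z=\mathbb E|X^+-X^-|$. Averaging (7) gives
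$$0\le Z\le3\sqrt\ell\,(1-\bar x).$$
By Jensen's inequality, $\mathbb E|X^+-\mathbb EX^-|\le Z$ and $|\mathbb EX^--\bar x|\le Z/2$. Therefore
$$\alpha\le\mathbb E|X^+-1|\le\tfrac32Z+(1-\bar x)\le6\sqrt\ell\,(1-\bar x),$$
and so $\bar x\le1-3\epsilon$.

Every triple carries $3q$ tasks, so the values $\bar x$ of all slots add up to $3q$. Hence
$$C_{opt}\ge\frac{3q}{1-3\epsilon}>3q+3=\lceil(1+\epsilon)3q\rceil,$$
and the required approximation would distinguish the two cases. □

For small fixed $\epsilon$ these instances satisfy the hypothesis of Theorem 2.5. So the running time in that theorem cannot be made polynomial in $s$, unless $P=NP$.

## 4 Multidimensional Bin Packing

For fixed $l$ and $s$, let $\varrho(l,s)$ be the infimum of the asymptotic approximation ratios of polynomial-time algorithms for $BIN(l,s)$. Bounds of order $\epsilon^{-2}\log s$ correspond to a ratio $1+O(\sqrt{\ln s/l})$. For large $s$ and $l/\ln s$, the true excess over $1$ is the square of this term.

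**Theorem 4.1** *For every $0<\delta<1$ there is a $K$ such that, for all $s\ge K$ and $l\ge K\ln s$,*
$$1+(1-\delta)\frac{\ln s}l\ \le\ \varrho(l,s)\ \le\ 1+(1+\delta)\frac{\ln s}l.$$
*The lower bound assumes $P\ne NP$.*

**Proof:** The lower bound follows from Theorem 3.1. For the upper bound put $q=\lfloor l/((1+\delta/2)\ln s)\rfloor$. For large $K$ we have $l\ge\beta(s,1/q)$ by (2), and $1/q\le(1+\delta)\ln s/l$. Apply Theorem 2.5 with $\epsilon=1/q$. □

## Conclusion

- For fixed large $s$ and fixed small $\epsilon$, and assuming $P\ne NP$, the guarantee $\lceil(1+\epsilon)C_{opt}\rceil$ becomes attainable in polynomial time at resource bounds $(1+o(1))\epsilon^{-1}\ln s$. When $s$ is part of the input and $\epsilon$ is small and fixed, condition (1) is optimal up to a constant factor.

- We have not determined the leading constant when only one of $s$ and $1/\epsilon$ is large. It also remains open whether, for fixed $s$, the running time in Theorem 2.5 can be made polynomial in $1/\epsilon$.
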